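# A Tangent Plane Proof for Mirror Descent based Database Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the utility theorem of Jain and Thakurta [8] for answering adaptive linear queries with Mirror Descent. The proof follows the tangent plane of the potential function at the current artificial dataset. Each update raises this plane by a fixed amount at the true dataset, and the plane never rises above the potential, so there are few updates. The argument handles every uniformly convex potential and every norm, with the update rule and step size of [8]. It needs no regret bound, three-point expansion, Young's inequality or convex conjugate. We also correct an exponent and a constant in the printed result, and show by example that both corrections are needed.

## 1 Introduction

A curator who answers many queries about a sensitive dataset under *differential privacy* [5] should consult the dataset sparingly. The mechanisms of [13,7] therefore keep a public estimate of the data, and update it only when a noisy test finds that it answers a query badly. [6] abstracted the update rule as an *Iterative Database Construction* (IDC), and showed that the error is governed by the number of updates.

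[8] used Mirror Descent [10,3] as the update rule (MD-IDC). Their main result, Theorem 3 of [8], bounds the error for an arbitrary uniformly convex potential $\Psi$. Its proof is deferred to a technical report, which we have not seen. We therefore compare our proof with the shortest analyses of Mirror Descent known to us.

These analyses combine the optimality condition for the new iterate with the three-point identity of [4]. This leaves a remainder that depends on where the iterate landed, and a second argument must control it. [3,15] use Young's inequality, [9] passes to the convex conjugate of $\Psi$, and [14] proves a separate stability estimate. The outcome is a regret bound, whose error term must then be weighed against the step size to count updates. The closest result to our setting is Lemma 2 of [15], which covers uniformly convex potentials. See [2,12] for more recent expositions.

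In this paper, we arrange for no remainder to arise. An update is triggered only by a large error, and we spend part of that error in advance. We tilt the current tangent plane of $\Psi$ in the direction of the query and lower it by a fixed amount. The resulting plane still lies below $\Psi$, and so the next tangent plane lies above it.

The quantity we track is the classical Bregman potential, up to sign and an additive constant. Writing a step as the minimization of $\Psi$ minus an affine function is also standard (see [9]), and counting updates by a fixed gain goes back to the Perceptron analysis [11]. The simplification comes from the lowered plane, which we have not found in earlier proofs.

**Our Contributions:**

1. **A shorter proof of utility:** We replace the three-point expansion, the remainder estimate and the regret bound by one comparison of affine functions. The proof is self-contained.
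2. **A corrected statement:** For an $s$-uniformly convex potential, the exponent of $\gamma/\epsilon$ (sensitivity over privacy parameter) is $2/(s+2)$, whereas [8] prints $s/(s+2)$. The two agree at $s=2$, the case used in all applications in [8]. Also, the printed update budget can run out early, and four times that budget suffices.

**Paper Outline:** Section 2 gives two facts about tangent planes. Section 3.1 recalls the mechanism, Section 3.2 proves the theorem, and Section 3.3 justifies the corrections. Section 4 treats the potentials used in the applications of [8].

## 2 Notation and Preliminaries

Let $\|\cdot\|$ be a norm on $\mathbb{R}^d$, with dual norm $\|\cdot\|_*$. The private dataset $\boldsymbol{x}^*$ lies in a compact convex set $\mathcal{C}$. A query is a linear function $f(\boldsymbol{x})=\langle f,\boldsymbol{x}\rangle$ with $\|f\|_*\le\zeta$. The setting of [8] is the case $\|\cdot\|=\|\cdot\|_{q/(q-1)}$, $\zeta=\max_f\|f\|_q$ and $\mathcal{C}=\{\boldsymbol{x}:\|\boldsymbol{x}\|_p\le\|\boldsymbol{x}^*\|_p\}$, where $p$ and $q$ need not be dual. Logarithms are natural.

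**Definition 1 (Uniform convexity)** *$\Psi$ is $s$-uniformly convex on $\mathcal{C}$ if, for all $\boldsymbol{x},\boldsymbol{y}\in\mathcal{C}$ and $\alpha\in[0,1]$,*
$$\Psi(\alpha\boldsymbol{y}+(1-\alpha)\boldsymbol{x})\le\alpha\Psi(\boldsymbol{y})+(1-\alpha)\Psi(\boldsymbol{x})-\frac{\alpha(1-\alpha)}{s}\|\boldsymbol{y}-\boldsymbol{x}\|^s .$$

Throughout, $\Psi$ is continuous and $s$-uniformly convex on $\mathcal{C}$, and differentiable at the iterates of the algorithm. We take $s\ge2$. (Smaller $s$ is impossible unless $\mathcal{C}$ is a point: cutting a segment into $n$ equal pieces would show that the slope of $\Psi$ grows by $\Omega(n^{2-s})$ along it.)

Where $\Psi$ is differentiable, its *tangent plane* is
$$L_{\boldsymbol{x}}(\boldsymbol{y})=\Psi(\boldsymbol{x})+\langle\nabla\Psi(\boldsymbol{x}),\boldsymbol{y}-\boldsymbol{x}\rangle .$$
Thus $\Psi(\boldsymbol{y})-L_{\boldsymbol{x}}(\boldsymbol{y})$ is the Bregman divergence. In Definition 1, subtract $\Psi(\boldsymbol{x})$, divide by $\alpha$ and let $\alpha\to0$. This gives
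$$\Psi(\boldsymbol{y})-L_{\boldsymbol{x}}(\boldsymbol{y})\ge\tfrac1s\|\boldsymbol{y}-\boldsymbol{x}\|^s\qquad\text{for all }\boldsymbol{y}\in\mathcal{C}.\tag{1}$$

The second fact is the first-order optimality condition, in geometric form.

**Lemma 1** *Let $P$ be affine with $P\le\Psi$ on $\mathcal{C}$. If $\boldsymbol{z}$ minimizes $\Psi-P$ over $\mathcal{C}$ and $\Psi$ is differentiable at $\boldsymbol{z}$, then $P\le L_{\boldsymbol{z}}$ on $\mathcal{C}$.*

*Proof.* The affine function $L_{\boldsymbol{z}}-P$ has the same value and gradient at $\boldsymbol{z}$ as $\Psi-P$. That value is nonnegative. By minimality, so is the slope from $\boldsymbol{z}$ towards any point of $\mathcal{C}$. ∎

## 3 Problem Definition and Overview

An analyst asks queries $f_1,\dots,f_k$, each of which may depend on earlier responses. With probability at least $1-\beta$, every response $\hat a_t$ should be close to $f_t(\boldsymbol{x}^*)$. The privacy parameters are $(\epsilon,\delta,\gamma)$, where $\gamma$ bounds the $L_1$ distance between neighboring datasets. Privacy is a separate statement that does not depend on the update rule, and [8] takes it from [6]. Our subject is utility.

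### 3.1 Online Query Release Mechanism

Given a number $M>0$, the step size $\eta$, update budget $B$, noise parameter $\epsilon_0$ and threshold $T$ are defined by
$$\eta=\frac{(s-1)^{s-1}(T/2)^{s-1}}{s^s\zeta^s},\quad B=\frac{M}{\eta T},\quad \epsilon_0=\frac{\epsilon}{100\gamma\sqrt B\log(4/\delta)},\quad T=\frac{4\log(2k/\beta)}{\epsilon_0}.\tag{2}$$
These are the formulas of [8], where $M=\max_{\mathcal{C}}\Psi$. They have a unique positive solution, computed in (4) below. Algorithm 1 combines the two algorithms of [8].

---

**Algorithm 1** Online query response with MD-IDC [8]

1. Set $\boldsymbol{x}_0=\operatorname{argmin}_{\mathcal{C}}\Psi$.
2. For $t=1,\dots,k$, as long as fewer than $B$ updates have been made:
   - Draw $A_t\sim\mathrm{Lap}(1/\epsilon_0)$ and set $\hat d_t=\langle f_t,\boldsymbol{x}^*-\boldsymbol{x}_{t-1}\rangle+A_t$.
   - If $|\hat d_t|\le T$, respond with $\hat a_t=f_t(\boldsymbol{x}_{t-1})$ and set $\boldsymbol{x}_t=\boldsymbol{x}_{t-1}$.
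   - Otherwise, respond with $\hat a_t=f_t(\boldsymbol{x}^*)+A_t$, set $g_t=\operatorname{sgn}(\hat d_t)f_t$, and *update*:
$$\boldsymbol{x}_t=\operatorname*{argmin}_{\boldsymbol{y}\in\mathcal{C}}\Big(\Psi(\boldsymbol{y})-L_{\boldsymbol{x}_{t-1}}(\boldsymbol{y})-\eta\langle g_t,\boldsymbol{y}-\boldsymbol{x}_{t-1}\rangle\Big).$$

---

### 3.2 Utility of Mirror Descent based IDC

**Theorem 1 (Utility)** *Let $\Lambda=400\gamma\log(4/\delta)\log(2k/\beta)/\epsilon$. For any adaptively chosen queries, with probability at least $1-\beta/2$ both of the following hold.*

*(i) Every response of Algorithm 1 satisfies*
$$|\hat a_t-f_t(\boldsymbol{x}^*)|\le5\left(\Lambda^2\zeta^sM\right)^{1/(s+2)}.$$

*(ii) If $M\ge4(\Psi(\boldsymbol{x}^*)-\min_{\mathcal{C}}\Psi)$, then all $k$ queries are answered.*

*In particular, for $\Psi\ge0$ and $M=4\max_{\mathcal{C}}\Psi$, all $k$ queries are answered with error*
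$$O\left(\left(\frac{\gamma\log(4/\delta)\log(2k/\beta)}{\epsilon}\right)^{2/(s+2)}\zeta^{s/(s+2)}\Big(\max_{\mathcal{C}}\Psi\Big)^{1/(s+2)}\right).\tag{3}$$

*Proof.* Draw $A_1,\dots,A_k$ in advance. Since $\Pr[|A_t|>T/4]=e^{-\epsilon_0T/4}=\beta/(2k)$, the event $\mathcal{E}$ that $|A_t|\le T/4$ for all $t$ has probability at least $1-\beta/2$. Assume $\mathcal{E}$. The rest of the proof is deterministic, so adaptivity plays no role.

(i) The error is $|A_t|\le T/4$ in an update round, and $|\hat d_t-A_t|\le5T/4$ otherwise. By (2) we have $T^2=\Lambda^2B$, that is,
$$T^{s+2}=c_s\Lambda^2\zeta^sM,\qquad c_s=\frac{2^{s-1}s^s}{(s-1)^{s-1}}\le2^{s-1}es\le4^{s+2}.\tag{4}$$
This proves (i).

(ii) Write $L_t=L_{\boldsymbol{x}_t}$. In an update round $t$, consider the tilted and lowered plane
$$P(\boldsymbol{y})=L_{t-1}(\boldsymbol{y})+\eta\,\big(u(\boldsymbol{y})-T/2\big),\qquad u(\boldsymbol{y})=\langle g_t,\boldsymbol{y}-\boldsymbol{x}_{t-1}\rangle .$$
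It lies below $\Psi$ on $\mathcal{C}$. Indeed, where $u\le T/2$ we have $P\le L_{t-1}\le\Psi$. Where $u>T/2$, the definition of $\eta$ gives $\eta\le u^{s-1}/(s\zeta^s)$, and so by (1),
$$\eta u\le\tfrac1s(u/\zeta)^s\le\tfrac1s\|\boldsymbol{y}-\boldsymbol{x}_{t-1}\|^s\le\Psi(\boldsymbol{y})-L_{t-1}(\boldsymbol{y}).$$

The update minimizes $\Psi-P$, so Lemma 1 gives $L_t\ge P$ on $\mathcal{C}$. Since $u(\boldsymbol{x}^*)\ge|\hat d_t|-|A_t|>3T/4$,
$$L_t(\boldsymbol{x}^*)\ge P(\boldsymbol{x}^*)>L_{t-1}(\boldsymbol{x}^*)+\eta T/4 .$$

The height $L_t(\boldsymbol{x}^*)$ starts at or above $\min_{\mathcal{C}}\Psi$, by Lemma 1 applied to the constant function $\min_{\mathcal{C}}\Psi$. It changes only at updates, and by (1) it never exceeds $\Psi(\boldsymbol{x}^*)$. Hence after $n\ge1$ updates,
$$n\,\eta T/4<\Psi(\boldsymbol{x}^*)-\min_{\mathcal{C}}\Psi\le M/4 .$$
Thus $n<B$, and the algorithm never stops early. ∎

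**Special Cases: FK-IDC & MW-IDC:** Taking $\Psi=\frac12\|\cdot\|_2^2$ on the Euclidean ball of radius $\|\boldsymbol{x}^*\|_2$ gives error $O(\sqrt{\Lambda\zeta\|\boldsymbol{x}^*\|_2})$, the Frieze/Kannan bound of [6].

On the probability simplex, $\Psi(\boldsymbol{x})=\sum_ix_i\log x_i$ is 2-uniformly convex for the $L_1$ norm [3], and its values lie in $[-\log d,0]$. The update is multiplicative weights, so the iterates stay positive and $\Psi$ is differentiable at them. Taking $M=4\log d$ gives error $O(\sqrt{\Lambda\zeta}\,\log^{1/4}d)$.

### 3.3 Comparison with the Printed Statement

Theorem 3 of [8] states the error bound
$$O\left(\frac{\log(k/\beta)^{2/(s+2)}(\gamma\zeta)^{s/(s+2)}\log^2(1/\delta)}{\epsilon^{s/(s+2)}}\Big(\max_{\mathcal{C}}\Psi\Big)^{1/(s+2)}\right).\tag{5}$$
A normalization such as $\Psi\ge0$ is implicit here, since subtracting a constant from $\Psi$ could make (5) vanish.

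For $\beta,\delta\le1/2$, our bound (3) implies (5) whenever $s=2$ or $\gamma\ge\epsilon$, with a better dependence on $\delta$. Part (i) of Theorem 1 applies to the printed choice $M=\max_{\mathcal{C}}\Psi$. Part (ii) applies to four times this value, which amounts to running the printed pseudo-code unchanged on the potential $\Psi+3\max_{\mathcal{C}}\Psi$.

The next two examples show that the remaining claims are false as printed. They are not needed for Theorem 1. Both have $d=1$, $x^*=1$, $\mathcal{C}=[-1,1]$, $x_0=0$ and $\beta=1/4$, with $\epsilon$ and $\delta$ fixed. In both, the last query is $f_k=1$ and $\zeta=1$.

**The Exponent:** Bound (5) can fail when $s>2$ and $\gamma<\epsilon$. The potential $\Psi(x)=x^4$ is 4-uniformly convex. To see this, put $z=\alpha y+(1-\alpha)x$, $h=y-x$ and $w=1-2\alpha$. Then
$$\alpha y^4+(1-\alpha)x^4-z^4=\alpha(1-\alpha)h^2\left[6\Big(z+\frac{wh}{3}\Big)^2+\Big(\frac14+\frac{w^2}{12}\Big)h^2\right]\ge\frac{\alpha(1-\alpha)}{4}h^4 .$$

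Fix any $M>0$, take $k=2$, and let $\gamma\to0$. By (4), $T=\Theta(\gamma^{1/3})$. Ask $f_1=T/2$. On $\mathcal{E}$ we have $|\hat d_1|\le3T/4$, so the response is $0$. The error is therefore $T/2=\Theta(\gamma^{1/3})$ with probability at least $7/8$, whereas (5) claims $O(\gamma^{2/3})$.

**The Budget:** With $M=\max_{\mathcal{C}}\Psi$, the algorithm can stop early even when $s=2$. Take $\Psi(x)=x^2/2$, and for each $k$ choose $\gamma$ so that $T=1/10$. Then $\eta=1/80$ and $B=400$. For $t<k$, ask
$$f_t=\frac{7T}{8\max\{1-x_{t-1},\,1/3\}}<1 .$$

Assume $\mathcal{E}$. As long as $1-x_{t-1}>1/3$, we have $\hat d_t=7T/8+A_t$, so an update occurs exactly when $A_t>T/8$. It sets $x_t=x_{t-1}+\eta f_t$, which lowers $(1-x)^2$ by at most $2\eta\cdot7T/8=7/3200$. Through $400$ updates we thus keep $(1-x)^2\ge1/8$, and the condition $1-x>1/3$ persists.

The events $A_t>T/8$ are independent, and each has probability $\frac12(8k)^{-1/2}$. As $k\to\infty$, at least $400$ of them occur before round $k$ with probability $1-o(1)$. So the last query goes unanswered with probability at least $7/8-o(1)$.

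## 4 Applications

[8] applies the utility theorem to cut queries using the $(2,p)$-group norm (the $L_p$ norm of the Euclidean lengths of the rows). It treats low-rank matrices using the Schatten $p$-norm (the $L_p$ norm of the singular values). We check that Theorem 1 covers both, for $1<p\le2$.

By [1], the Schatten $p$-norm satisfies
$$\|X+Y\|^2+\|X-Y\|^2\ge2\|X\|^2+2(p-1)\|Y\|^2 .$$
The $(2,p)$-group norm inherits this inequality, because it is the Schatten $p$-norm of the block diagonal matrix whose blocks are the rows.

For either norm, let $\Psi=\|\cdot\|^2/(2(p-1))$, which is differentiable. The inequality says that $\tau\mapsto\Psi(X+\tau Y)-\tau^2\|Y\|^2/2$ is midpoint convex, and hence convex. So $\Psi$ is 2-uniformly convex. Taking $\mathcal{C}$ to be the ball of radius $\|X^*\|$, Theorem 1 answers all queries $F_1,\dots,F_k$ with error
$$O\left((p-1)^{-1/4}\sqrt{\Lambda\,\zeta\,\|X^*\|}\right),\qquad\text{where }\|F_t\|_*\le\zeta\text{ for all }t.$$
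These are the bounds numbered (4) and (6) in [8], with the dependence on $p$ and on the privacy parameters made explicit.
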